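# Private Learners that Know Little about the Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every VC class can be learned with differential privacy if the marginal distribution of the examples is smooth with respect to a public base measure. We show that the base measure need not be public. It suffices to know a finite-dimensional model that contains one, with no bound on its parameters.

For a class of VC dimension $v$, a model of dimension $d$ and smoothness $\sigma$, our learner reaches error $\alpha$ with privacy $\varepsilon$ from $\widetilde O\big((v\log\frac2\sigma+d\log^2\frac2\sigma)/(\alpha\varepsilon)\big)$ realizable examples. This is optimal up to logarithmic factors. The learner does not estimate the marginal, which in general is impossible. It privately finds a base measure, using an estimator that resembles the generic low-information learner of Bassily, Moran, Nachum, Shafer and Yehudayoff.

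It follows that every VC class is privately learnable from polynomially many examples under arbitrary mixtures of log-concave densities. We also obtain a distribution-free learner for classes of sparse concepts.

## 1 Introduction

How much must a learner know about the distribution of its inputs in order to learn without exposing them? If it knows nothing, then even thresholds cannot be learned privately (Alon, Livni, Malliaris and Moran, 2019). If it knows the marginal distribution $P$, then every VC class can be learned while revealing few bits, because the learner can confine its output to a small net (Bassily et al., 2018).

Building such a net takes much less than knowing $P$. It is enough to have a *base measure*, which is a distribution $q$ such that
$$P(A)\le q(A)/\sigma\qquad\text{for every event }A .$$
The sample size then grows only with $\log(1/\sigma)$. Private learners for general VC classes in this setting receive $q$, or samples from it, as a public input. This is a substantial assumption, since $q$ describes the location, scale and shape of the data. Even the Gaussians on the line have no common base measure.

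The problem we study is whether a private learner can do without this input. Something must be assumed, since every distribution is a base measure for itself. The natural assumption is that $q$ is an unknown member of a known statistical model. To our knowledge, it was open whether this suffices for general models and classes. We show that it does, and we determine the cost up to logarithmic factors.

### 1.1 Results

Definitions appear in Section 2. All our results concern sample size, and the algorithms are not computationally efficient.

**A base measure can be found privately.** Suppose $P$ is $\sigma$-smooth with respect to some member of a $d$-dimensional model. Theorem 6 privately finds a base measure for all but an $O(\alpha)$ fraction of $P$ from $\widetilde O\big(d\log^2(2/\sigma)/(\alpha\varepsilon)\big)$ unlabeled examples. The output is a mixture of $O(\log(1/\sigma\alpha))$ members of the model. It does not depend on the class to be learned.

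**Every VC class is then privately learnable.** Theorem 7 gives a proper private learner that uses
$$\widetilde O\left(\frac{v\log(2/\sigma)+d\log^2(2/\sigma)}{\alpha\varepsilon}\right)$$
examples in the realizable case, and $\widetilde O(v/\alpha^2)$ more in the agnostic case.

**The bound is sharp.** Proposition 12 shows that $\Omega((v+d)/(\alpha\varepsilon))$ examples are necessary in the worst case. The term in $d$ is needed already for thresholds with $\sigma=1$. We do not determine the best power of $\log(1/\sigma)$.

**Two applications.** Under an arbitrary mixture of $r$ log-concave densities on $\mathbb R^k$, every VC class is privately learnable from $\widetilde O((vk+rk^4)/(\alpha\varepsilon))$ realizable examples (Corollary 13). If every concept has at most $\ell$ positive points, then $\widetilde O(v\log^2(2\ell)/(\alpha\varepsilon))$ examples suffice under *every* marginal, even on an infinite domain (Corollary 14).

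### 1.2 Related Work

**Learners that use little information.** We build on an idea of Bassily et al. (2018): their distribution-dependent learner, which limits what the output reveals by restricting it to Haussler's nets. Learning from a net goes back to Benedek and Itai (1991). Our estimator resembles their generic learner, which hides the sample by spreading its output uniformly over all consistent hypotheses. They analyze it against a reference distribution that depends on the unknown target. We apply our estimator to base measures in order to supply what the net needs. An infinite model has no uniform distribution, and our estimator minimizes a measure of overlap.

**Private learning with a base measure.** A public reference distribution is used by Chaudhuri and Hsu (2011), Wang, Lei and Fienberg (2016), and Haghtalab, Roughgarden and Shetty (2020). Public samples play this role in Alon, Bassily and Moran (2019) and Block et al. (2024).

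The closest work is that of Blanchard, Shetty and Rakhlin (2026). They privately learn every VC class under any family of marginals that has a common base measure in a generalized sense. They also prove a converse within their framework, which is built around an adversary that may switch between members of the family. When the whole sample comes from one member, as it does here, a common base measure is not necessary. For example, the point masses on $\mathbb N$ have none, and under them a private histogram learns every class.

**Private density estimation.** One could first estimate the marginal privately. Afzali et al. (2026) prove that this is possible for every learnable family, and Ashtiani, Majid and Narayanan (2024) give polynomial bounds for Gaussian mixtures. This route is closed for smooth marginals. The uniform distribution on a random half of the cells of a fine grid is $\frac12$-smooth, yet no bounded sample estimates it in total variation.

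**Distribution-free private learning.** Moran and Yan (2026) give a sample bound that is nearly linear in the Littlestone dimension. Stemmer and Tsfadia (2026) show that a superlinear dependence can be necessary even at constant VC dimension. Our bounds do not involve the Littlestone dimension.

**Techniques.** Several of our tools are borrowed:

- splitting the sample into blocks (Nissim, Raskhodnikova and Smith, 2007);
- stability through convex regularization (Bousquet and Elisseeff, 2002);
- tests on likelihood-ratio sets (Yatracos, 1985);
- shared random points under the graph of a density (Holenstein, 2007);
- Gaussian thresholding on an unbounded domain (Gopi et al., 2020);
- combining exponential weights with small random samples (Clarkson, 1995).

## 2 Preliminaries

Logarithms are to base 2. Throughout, $\alpha,\beta,\delta\in(0,\frac12]$, $\varepsilon,\sigma\in(0,1]$ and $v,d\ge1$. The notation $\widetilde O$ hides factors polylogarithmic in the dimensions, in $1/(\alpha\beta\varepsilon\delta)$ and in $\log(2/\sigma)$.

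### 2.1 Learning

Let $\mathcal H$ be a class of measurable functions from $\mathcal X$ to $\{0,1\}$. Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P$ on $\mathcal X$. Write $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$ and $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$. We call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has error zero. A learner is *proper* if its output lies in $\mathcal H$.

**Fact 1** (Haussler, 1995). *Let $\mathcal H$ have VC dimension $v$, let $q$ be a distribution and let $\theta\in(0,1]$. There is a set $\mathcal N\subseteq\mathcal H$ of size at most $e(v+1)(2e/\theta)^v$ such that every $h\in\mathcal H$ satisfies $q(h\ne h')\le\theta$ for some $h'\in\mathcal N$.*

**Fact 2** (Li, Long and Srinivasan, 2001). *There is a constant $C$ for which the following holds. Let $\mathcal A$ be a countable class of events of VC dimension at most $d$, and let $\gamma,\theta\in(0,\frac12]$. Let $\widehat P$ be the empirical distribution of at least $C(d\log\frac1\theta+\log\frac1\beta)/(\gamma^2\theta)$ independent draws from $P$. With probability at least $1-\beta$,*
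$$|\widehat P(A)-P(A)|\le\gamma\,(P(A)+\theta)\qquad\text{for all }A\in\mathcal A .$$

The case $\theta=\frac12$ is the usual additive uniform convergence bound. By Sauer's lemma, a fixed Boolean combination of $O(1)$ sets from $\mathcal A$ ranges over a class of VC dimension $O(d)$.

### 2.2 Base Measures

Fix a $\sigma$-finite measure $\nu$ on $\mathcal X$. A *model* $\mathcal F$ is a nonempty set of probability densities with respect to $\nu$. We write $q(A)=\int_Aq\,d\nu$.

**Definition 3** (Smoothness). A distribution $P$ is *$(\sigma,\eta)$-smooth* with respect to $q$ if $P(A)\le q(A)/\sigma+\eta$ for every event $A$.

The slack $\eta$ allows an $\eta$ fraction of $P$ to be arbitrary.

**Definition 4** (Dimension of a model). The *dimension* of $\mathcal F$ is the VC dimension of its *ratio sets* $\{x:p(x)>c\,q(x)\}$, where $p,q\in\mathcal F$ and $c>0$.

For example, an exponential family with $k$ sufficient statistics has dimension at most $k+1$.

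To avoid questions of measurability, we assume that $\mathcal F$ is countable. On $\mathbb R^k$ or on a countable domain, any model can be replaced by a countable $L^1$-dense subset. This does not increase the dimension, and it increases $\eta$ by an arbitrarily small amount.

### 2.3 Differential Privacy

Two samples of equal size are *neighbors* if they differ in one entry.

**Definition 5** (Dwork et al., 2006). An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal M(S)\in O]\le e^\varepsilon\Pr[\mathcal M(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$.

Privacy is required for all samples. Smoothness is used only for accuracy.

The exponential mechanism (McSherry and Talwar, 2007) selects a hypothesis from a finite set $\mathcal N$ with $(\varepsilon,0)$-privacy. Given $O(\log(|\mathcal N|/\beta)/(\alpha\varepsilon))$ examples, its empirical error is within $\alpha$ of the minimum over $\mathcal N$ with probability at least $1-\beta$.

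## 3 Private Base Measures

Our main result is the following.

**Theorem 6.** *Let $\mathcal F$ be a model of dimension at most $d$. Put $R=\lceil4\log\frac1{\sigma\alpha}\rceil+20$ and $L=\log\frac{dR}{\beta\varepsilon\delta}$. There is an $(\varepsilon,\delta)$-private algorithm that takes*
$$n=O\left(\frac{R^2\,\big(d\log(1/\alpha)+L\big)\,L^{3/2}}{\alpha\varepsilon}\right)$$
*points and outputs an average $\widehat q$ of $80R$ members of $\mathcal F$, with the following guarantee. Suppose the points are i.i.d. from a distribution $P$ that is $(\sigma,\eta)$-smooth with respect to some $q^*\in\mathcal F$. Then, with probability at least $1-\beta$, the distribution $P$ is*
$$\left(\frac{\sigma^2\alpha}{160R},\ 9\eta+14\alpha\right)\text{-smooth with respect to }\widehat q .$$

The algorithm does not need to know $\eta$. The proof is in Section 4.

### 3.1 A Private Base Measure Implies Private Learning

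**Theorem 7.** *Let $\mathcal H$ have VC dimension $v$ and let $\mathcal F$ have dimension at most $d$. There is a proper $(\varepsilon,\delta)$-private learner with the following guarantee. If the marginal of $\mathcal D$ is $(\sigma,\eta)$-smooth with respect to some member of $\mathcal F$, then with probability at least $1-\beta$ the output has error at most $\mathrm{opt}+15\eta+\alpha$. The learner uses*
$$\widetilde O\left(\frac{v\log(2/\sigma)+d\log^2(2/\sigma)}{\alpha\varepsilon}+\frac v{\alpha^2}\right)$$
*examples. For realizable $\mathcal D$ the last term can be omitted.*

*Proof.* Run Theorem 6 on one part of the sample, and put $\sigma'=\sigma^2\alpha/(160R)$. Let $\mathcal N$ be the net of Fact 1 for $\widehat q$ and $\theta=\alpha\sigma'$, so that $\log|\mathcal N|=O(vR)$. Run the exponential mechanism over $\mathcal N$ on the other part, and call its output $\widehat h$. The two parts are disjoint, so the learner is $(\varepsilon,\delta)$-private.

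Suppose the first step succeeds. Then every $h\in\mathcal H$ has some $h'\in\mathcal N$ with $P(h\ne h')\le9\eta+15\alpha$. In general, uniform convergence over $\mathcal N$ to within $\alpha$ gives $\mathrm{err}(\widehat h)\le\mathrm{opt}+9\eta+18\alpha$. In the realizable case, Fact 2 with $\gamma=\frac14$ and $\theta=\alpha$ gives
$$\tfrac34\big(\mathrm{err}(\widehat h)+\alpha\big)\le\tfrac54(9\eta+16\alpha)+\alpha ,$$
so $\mathrm{err}(\widehat h)\le15\eta+27\alpha$. The total failure probability is at most $3\beta$. Replace $\alpha$ by $\alpha/27$ and $\beta$ by $\beta/3$. ∎

In the language of Bassily et al. (2018), the second step is an $O(vR)$-bit information learner once $\widehat q$ is given.

#### Proof Sketch for Theorem 6

Identify each $q\in\mathcal F$ with the region under the graph of a large multiple of $q$. Split the sample into blocks, and let each block choose a distribution over regions that fit its data. Throw random darts, release those that many blocks vote for, and cover the released darts by a few regions. About $d$ darts suffice for the cover to generalize. There are two difficulties.

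First, if one example could change its block's vote on all $d$ darts, then the noise needed for privacy would grow polynomially with $d$. We prevent this by having each block spread its distribution as much as it can. This makes its vector of votes stable in Euclidean norm.

Second, the data may occupy only a $\sigma$ fraction of the region under $q^*$, so all the darts may miss it. We therefore work in rounds, and we weight each point exponentially in the probability that a chosen region contains it. Each round halves the uncovered weight: points that most blocks favor get covered, and the other points lose weight when the blocks' distributions are averaged. Thus $O(\log(1/\sigma\alpha))$ rounds suffice.

## 4 Proof that a Base Measure Can Be Found Privately

For large absolute constants $C_1$ and $C_2$, set
$$K=\frac1{\sigma\alpha},\qquad\gamma=\frac1{10R},\qquad\kappa=C_1\Big(d+\log\frac R\beta\Big),\qquad\omega=\frac{2+\ln(2/\delta)}{\varepsilon}.$$
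Let $T$ be the least even integer that is at least $12\omega\sqrt{\ln(64R\kappa/(\beta\delta))}$, and set
$$m=\left\lceil\frac{C_2R^2\big(d\log(1/\alpha)+\log(RT/\beta)\big)}{\alpha}\right\rceil,\qquad\zeta=\frac1{m\gamma\alpha}.$$
The sample consists of $T$ blocks of $m$ points each, and $n=mT$ is as stated in the theorem. Taking $C_2$ large compared to $C_1$ ensures
$$32\kappa\zeta\le1/R,\qquad\text{and in particular}\qquad\zeta\le1.\tag{1}$$
By the choice of $T$, a centered Gaussian $\xi$ of variance $\omega^2$ satisfies
$$\Pr[\xi\ge T/8]\le e^{-T^2/(128\omega^2)}\le\frac{\beta\delta}{64R\kappa}.\tag{2}$$

### 4.1 A Generic Estimator

Let $\mathcal Y=\mathcal X\times(0,\infty)$, and let $\mu$ be the product of $\nu$ and Lebesgue measure. All norms below are in $L^2(\mu)$. For $q\in\mathcal F$ define
$$B_q=\{(x,t)\in\mathcal Y:t<Kq(x)\},\qquad\text{so that}\quad\mu(B_q)=K.$$
The sets $B_q$ have VC dimension at most $d$. Indeed, suppose they shatter the points $(x_i,t_i)$, and let $B_{q_I}$ contain exactly those with $i\in I$. Then $q_I(x_i)>q_{I^c}(x_i)$ if and only if $i\in I$, so the ratio sets shatter the points $x_i$.

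A *mixture* is a finitely supported distribution $\rho$ on $\mathcal F$ with rational weights. Fix an enumeration of the mixtures. For $y\in\mathcal Y$ put
$$f_\rho(y)=\Pr_{q\sim\rho}[y\in B_q],\qquad a_\rho(y)=\Big(2^{R(f_\rho(y)-1/2)}-1\Big)_+ .$$
The function $a_\rho$ is large where the regions chosen by $\rho$ overlap heavily. At each point it is nonnegative and convex in $\rho$.

The *loss* of a mixture is
$$s(\rho)=\mathbb E_{q\sim\rho}\ \sup_{p\in\mathcal F}P(p>Kq).$$
Let $s_i(\rho)$ be the same quantity with $P$ replaced by the empirical distribution of block $i$. Both are linear in $\rho$.

**Definition 8** (Generic estimator). Given a region $U\subseteq\mathcal Y$ and a budget $M$, call $\rho$ *feasible* if $\|a_\rho1_U\|^2\le M$. On block $i$, the generic estimator returns the first feasible mixture whose value
$$J(\rho)=\frac{\|a_\rho1_U\|^2}{M}+\frac{s_i(\rho)}{\gamma\alpha}$$
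is within $\zeta$ of the infimum over feasible mixtures.

If finitely many candidates have disjoint regions and fit the data equally well, then the uniform distribution on them minimizes the overlap $\|a_\rho\|^2$. In this sense the definition resembles the generic learner of Bassily et al.

**Lemma 9** (Stability). *Fix $U$ and $M$. If $\rho,\rho'$ are the outputs of the generic estimator on neighboring blocks, then $\|(a_\rho-a_{\rho'})1_U\|^2\le8M\zeta$.*

### 4.2 The Algorithm

The algorithm maintains a list of members of $\mathcal F$, initially empty. Let $U_j$ be the set of points of $\mathcal Y$ that lie in no $B_q$ with $q$ listed before round $j$. Let $M_j=200K\cdot2^{R-j}$.

A *dart* is a pair $z=(y,b)\in\mathcal Y\times(0,\infty)$. We say that it lies in $B_q$ if $y$ does. For $j=0,\dots,R-1$, do the following.

1. If no mixture is feasible for $(U_j,M_j)$, pad the list to length $80R$ with a fixed member of $\mathcal F$ and stop. Otherwise, run the generic estimator on each block $i$ to obtain $\rho_i$, and put $a_i=a_{\rho_i}1_{U_j}$.

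2. Define the votes and their truncated total by
$$g_i(y,b)=\min\Big\{1,\Big(\frac{a_i(y)}b-1\Big)_+\Big\},\qquad V=\Big(\sum_{i=1}^Tg_i-\frac T4\Big)_+ .$$

3. Draw a fresh Poisson process $\Pi$ of darts with intensity $d\Lambda=\frac\kappa{M_j}\,d\mu(y)\,2b\,db$.

4. For each $z\in\Pi$ with $V(z)>0$, draw an independent centered Gaussian $\xi_z$ of variance $\omega^2$. Let $W$ be the set of such $z$ with $V(z)+\xi_z>T/8$.

5. Repeat 80 times: append to the list the first $q\in\mathcal F$ for which $B_q$ contains the most darts of $W$, and delete those darts from $W$.

The output $\widehat q$ is the average of the list.

For any $a\ge0$, the set $\{(y,b):b\le a(y)\}$ has $\Lambda$-measure $\kappa\|a\|^2/M_j$. Feasibility thus gives $\int g_i\,d\Lambda\le\kappa$. By Markov's inequality, on every input,
$$\Lambda(V>0)\le4\kappa.\tag{3}$$
In particular, $W$ is almost surely finite.

**Lemma 10** (Privacy). *The algorithm is $(\varepsilon,\delta)$-private.*

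For accuracy, call the sample *typical* if all blocks $i$ and all mixtures $\rho$ satisfy
$$(1-\gamma)(s(\rho)+\alpha)\le s_i(\rho)+\alpha\le(1+\gamma)(s(\rho)+\alpha).\tag{4}$$
Call $\rho$ a *$j$-witness* if
$$\|a_\rho1_{U_j}\|^2\le M_j\qquad\text{and}\qquad s(\rho)+\alpha\le\Big(1+\frac1{2R}\Big)^j(\eta+2\alpha).$$
Witnesses depend on the unknown distribution and appear only in the analysis.

**Lemma 11** (Progress). *Fix a typical sample and a history before round $j$ for which a $j$-witness exists. With probability at least $1-\beta/(2R)$ over round $j$, a $(j+1)$-witness exists.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 6.* Privacy is Lemma 10. Apply Fact 2, with $\theta=\alpha$, to the sets $\{p>Kq\}$ on each block. Taking suprema over $p$ and averaging over $q$ shows that the sample is typical with probability at least $1-\beta/2$.

The point mass at $q^*$ is a $0$-witness. Its overlap is at most $2^RK\le M_0$. Moreover, $q^*(p>Kq^*)\le1/K$ for every $p$, so its loss is at most $1/(K\sigma)+\eta=\alpha+\eta$.

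By Lemma 11, with probability at least $1-\beta$ there is an $R$-witness $\rho$. It satisfies $s(\rho)\le2\eta+3\alpha$ and $\|a_\rho1_{U_R}\|^2\le200K$. Where $f_\rho\ge\frac34$ we have $a_\rho\ge2^{R/4-1}$. Since $2^{R/2}\ge1024K^2$,
$$\mu\big(U_R\cap\{f_\rho\ge\tfrac34\}\big)\le800K\,2^{-R/2}\le1/K.\tag{5}$$

Let $u$ be $K$ times the pointwise maximum of the listed densities. Thus $U_R=\{(x,t):t\ge u(x)\}$ and $u\le80RK\,\widehat q$. Define
$$X_1=\Big\{x:\Pr_{q\sim\rho}[q^*(x)>Kq(x)]>\tfrac14\Big\},\qquad X_2=\{x\notin X_1:q^*(x)>2u(x)\}.$$
Markov's inequality gives $P(X_1)\le4s(\rho)\le8\eta+12\alpha$. If $x\in X_2$ and $q^*(x)/2<t<q^*(x)$, then $(x,t)\in U_R$ and $f_\rho(x,t)\ge\frac34$. So (5) gives $q^*(X_2)\le2/K=2\sigma\alpha$. Outside $X_1\cup X_2$ we have $q^*\le2u$. Hence, for every event $A$,
$$P(A)\le P(X_1)+\frac{q^*(A\setminus X_1)}\sigma+\eta\le9\eta+14\alpha+\frac{160RK}\sigma\,\widehat q(A).$$
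This is the claimed smoothness. ∎

### 4.3 Proofs of the Lemmas

*Proof of Lemma 9.* Let $J,J'$ be the two objectives. Changing one point changes the empirical loss of every mixture by at most $1/m$, so $|J-J'|\le\zeta$. Thus $J(\rho)\le\inf J+\zeta$ and $J(\rho')\le\inf J+3\zeta$.

Let $\rho''=(\rho+\rho')/2$. By convexity, at every point,
$$a_{\rho''}^2\le\Big(\frac{a_\rho+a_{\rho'}}2\Big)^2=\frac{a_\rho^2+a_{\rho'}^2}2-\frac{(a_\rho-a_{\rho'})^2}4 .$$
So $\rho''$ is feasible. Since the loss is linear,
$$\inf J\le J(\rho'')\le\inf J+2\zeta-\frac{\|(a_\rho-a_{\rho'})1_U\|^2}{4M}.$$
Rearranging proves the lemma. ∎

*Proof of Lemma 10.* Fix neighbors $S,S'$ that differ in block $i$. Fix a round and the list at its start. Let $V,V'$ be the functions that step 2 computes from $S,S'$.

**The votes are stable.** Write $g(a,b)=\min\{1,(a/b-1)_+\}$. For numbers $a\ge a'\ge0$ we claim that
$$\int_0^\infty\big(g(a,b)-g(a',b)\big)^2\,2b\,db\le4(a-a')^2 .$$
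The difference vanishes unless $a'/2<b<a$, and it is at most $\min\{1,(a-a')/b\}$. If $a'\ge a/2$, the integral is at most $(a-a')^2\int_{a/4}^a\frac2b\,db\le4(a-a')^2$. Otherwise it is at most $a^2\le4(a-a')^2$. This proves the claim.

Only the vote of block $i$ changes. So the claim, Lemma 9 and (1) give
$$|V-V'|\le1,\qquad\int(V-V')^2\,d\Lambda\le32\kappa\zeta\le\frac1R.\tag{6}$$

**An auxiliary process.** For this pair of samples, modify step 4 so that it adds noise to, and tests, every $z\in\Pi$ with $V(z)>0$ or $V'(z)>0$. Couple the modified and original processes on the same input. They diverge only if a dart of value zero passes the test. By (2) and (3), this happens in some round with probability at most $R\cdot4\kappa\cdot\beta\delta/(64R\kappa)\le\delta/8$.

**The privacy loss.** Let the transcript of the modified process consist of $\Pi$ and the noisy values from every round. The transcript determines the list, and hence also whether step 1 stops. Let $\mathcal L=\sum_j\mathcal L_j$ be the natural logarithm of its likelihood ratio under $S$ and $S'$, split by rounds.

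Given the past, $\Pi$ has the same law under both inputs. Given $\Pi$ as well, the noisy values are Gaussian vectors whose means are at squared distance $Z=\sum_{z\in\Pi}(V(z)-V'(z))^2$. Under $S$, therefore, $\mathcal L_j$ is conditionally Gaussian with mean $Z/(2\omega^2)$ and variance $Z/\omega^2$. Since $\omega\ge1$,
$$\mathbb E\big[e^{\omega\mathcal L_j}\mid\text{past},\Pi\big]=\exp\Big(\frac Z{2\omega}+\frac Z2\Big)\le e^Z .$$
Now use the exponential formula for Poisson processes, the bound $e^x-1\le2x$ on $[0,1]$, and (6):
$$\mathbb E\big[e^Z\mid\text{past}\big]=\exp\int\big(e^{(V-V')^2}-1\big)\,d\Lambda\le e^{2/R}.$$
Multiplying over the rounds gives $\mathbb Ee^{\omega\mathcal L}\le e^2$. Thus $\Pr[\mathcal L>\varepsilon]\le e^{2-\omega\varepsilon}=\delta/2$.

It follows that the modified processes satisfy the inequality of Definition 5 with additive term $\delta/2$. Returning to the original processes adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$. ∎

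*Proof of Lemma 11.* Let $\rho$ be a $j$-witness. It is feasible, so step 1 does not stop. We show that $\bar\rho=\frac1T\sum_i\rho_i$ is a $(j+1)$-witness with the stated probability.

**The loss grows slowly.** Comparing $J(\rho_i)$ with $J(\rho)$ gives $s_i(\rho_i)\le s_i(\rho)+\gamma\alpha(1+\zeta)\le s_i(\rho)+2\gamma\alpha$. By (4),
$$s(\rho_i)+\alpha\le\frac{1+3\gamma}{1-\gamma}\,(s(\rho)+\alpha)\le\Big(1+\frac1{2R}\Big)(s(\rho)+\alpha).$$
By linearity, the same bound holds for $\bar\rho$.

**The median gets covered.** Let $\mathrm{med}(y)$ be the $(T/2)$-th largest of $a_1(y),\dots,a_T(y)$, and let
$$G=\{(y,b):b\le\mathrm{med}(y)/2\}.$$
Since $\mathrm{med}^2\le\frac2T\sum_ia_i^2$, we have $\Lambda(G)\le\kappa/2$. The measure $\Lambda$ is $\sigma$-finite, atomless and infinite, so there is a set $G^+\supseteq G$ with $\Lambda(G^+)=\kappa$. Both sets are fixed before $\Pi$ is drawn. For $C_1$ large, each of the following statements fails with probability at most $\beta/(8R)$, where for (d) we condition on (c).

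(a) Every dart of $\Pi\cap G$ is put in $W$. Indeed, on $G$ at least $T/2$ votes equal 1, so $V\ge T/4$ there, and (2) applies.

(b) At most $8\kappa$ darts are put in $W$. This follows from (3) and the Poisson tail bound.

(c) $|\Pi\cap G^+|\ge\kappa/2$, again by the Poisson tail bound.

(d) Every set of the form $D=G\setminus(B_{q_1}\cup\dots\cup B_{q_{80}})$ satisfies
$$\frac{\Lambda(D)}\kappa\le\frac{|\Pi\cap D|}{|\Pi\cap G^+|}+\frac1{800}.$$
Indeed, these sets have VC dimension $O(d)$. Given their number, the darts in $G^+$ are i.i.d. from $\Lambda/\kappa$ restricted to $G^+$. So Fact 2 applies.

Assume (a)–(d). If $V(y,b)>0$, then more than $T/4$ blocks have $f_{\rho_i}(y)>\frac12$, and so $f_{\bar\rho}(y)>\frac18$. Thus for $q\sim\bar\rho$, the region $B_q$ contains in expectation at least an eighth of any subset of $W$. Each choice in step 5 therefore deletes at least an eighth of the remaining darts. At most $8\kappa(7/8)^{80}\le\kappa/1600$ darts survive.

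Apply (d) to the 80 chosen densities. By (a) and (c), $\Lambda(D)\le\kappa/400$. On the other hand, $\Lambda(D)=\kappa\|\mathrm{med}\cdot1_{U_{j+1}}\|^2/(4M_j)$. Hence
$$\|\mathrm{med}\cdot1_{U_{j+1}}\|^2\le M_j/100.\tag{7}$$

**Averaging removes the rest.** Let $\bar a=\frac1T\sum_ia_i$, so that $\|\bar a\|\le\sqrt{M_j}$. On $U_j$ we have $2^{R(f_{\rho_i}-1/2)}\le1+a_i$, and $f_{\bar\rho}$ is the average of the $f_{\rho_i}$. Therefore, on $U_j$,
$$a_{\bar\rho}^2\le\prod_{i=1}^T(1+a_i)^{2/T}\le(1+\mathrm{med})(1+2\bar a).$$
In the last step, the $T/2$ smallest values are bounded by the median, and the AM–GM inequality is applied to the $T/2$ largest.

Within $U_{j+1}$, the function $a_{\bar\rho}$ vanishes outside $E=U_{j+1}\cap\{f_{\bar\rho}>\frac12\}$. Since $\int f_{\bar\rho}\,d\mu=K$, we have $\mu(E)\le2K\le M_j/100$. By the Cauchy–Schwarz inequality and (7),
$$\|a_{\bar\rho}1_{U_{j+1}}\|^2\le\|(1+\mathrm{med})1_E\|\cdot\|(1+2\bar a)1_E\|\le(0.1+0.1)(0.1+2)\,M_j\le M_{j+1}.$$
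So $\bar\rho$ is a $(j+1)$-witness. ∎

## 5 The Dependence on Both Dimensions is Sharp

Without privacy, the sample complexity is bounded in terms of $v$ alone. With privacy, the dimension of the model must be paid for as well.

**Proposition 12.** *There is a constant $c>0$ for which the following holds. Let $v\ge1$, $d\ge3$, $\alpha,\beta\le10^{-3}$ and $\delta\le c\varepsilon/(d^2\log d)$. There are a class of VC dimension at most $v$ and a model of dimension at most $d$ with this property. If an $(\varepsilon,\delta)$-private learner, proper or not, has error at most $\alpha$ with probability $1-\beta$ for every realizable distribution whose marginal belongs to the model, then it uses*
$$n\ge\frac{c\,(v+d)}{\alpha\varepsilon}$$
*examples.*

We use the following theorem of Alon, Livni, Malliaris and Moran (2019). There is a constant $c_0>0$ such that, for every $k\ge2$ and all sufficiently large $N$, no $(0.1,\,c_0/(k^2\log k))$-private algorithm learns thresholds on $\{1,\dots,N\}$ from $k$ examples with error $1/16$ and confidence $15/16$.

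The reduction hides a hard instance behind a heavy dummy point, as in Bassily et al. (2018). Its privacy analysis is a resampling argument in the style of Bun et al. (2015).

*Proof.* Put $w=1000\alpha$. We give one construction for each of the two terms. The larger of the two bounds proves the proposition.

**The term in $d$.** Let $\mathcal X=\{0,\dots,N\}$ for a large $N$. Let $\mathcal H$ be the thresholds that vanish at 0. Let the model consist of all distributions with at most $d$ atoms. Its ratio sets have at most $d$ points, so its dimension is at most $d$. Put $k=d-1$ and $\lambda=nw/k$, and suppose that $\lambda\varepsilon\le1/30$.

Define an algorithm $\mathcal B$ on inputs $z_1,\dots,z_k$. It draws $n$ independent entries, each equal to $(0,0)$ with probability $1-w$ and to each $z_i$ with probability $w/k$. It then runs the given learner on these entries. For a realizable input, this sampling distribution is realizable and its marginal is in the model. So the expected empirical error of $\mathcal B$ is at most $\alpha/w+\beta\le1/500$.

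Consider two inputs that differ in $z_1$, and an event $O$. Let $X$ be the number of entries copied from $z_1$. It is binomial with mean $\lambda$. The probability $\pi=\Pr[O\mid X=0]$ is the same for both inputs. Redrawing the $X$ entries, conditioned on not copying $z_1$, produces the law of the sample given $X=0$. So for either input, group privacy gives
$$e^{-\varepsilon X}\pi-X\delta\le\Pr[O\mid X]\le e^{\varepsilon X}(\pi+X\delta).$$
We have $\mathbb Ee^{\varepsilon X}\le e^{2\lambda\varepsilon}$, $\mathbb Ee^{-\varepsilon X}\ge e^{-\lambda\varepsilon}$ and $\mathbb E[Xe^{\varepsilon X}]\le\lambda e^{1+2\lambda\varepsilon}$. Hence $\mathcal B$ is $(3\lambda\varepsilon,5\lambda\delta)$-private, and in particular $(0.1,\delta/\varepsilon)$-private.

Run $\mathcal B$ on i.i.d. examples from any realizable distribution. Exchanging one input example with a fresh one shows that its expected true error is at most $e^{0.1}/500+\delta/\varepsilon$. For small $c$ this is below $1/256$. By Markov's inequality, $\mathcal B$ has error at most $1/16$ with probability at least $15/16$, which contradicts the quoted theorem. Therefore $n>(d-1)/(30w\varepsilon)$.

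**The term in $v$.** Let $\mathcal X=\{0,\dots,v\}$, and let $\mathcal H$ contain all functions that vanish at 0. The model has a single member, which gives mass $w/v$ to each nonzero point. Choose the target uniformly from $\mathcal H$.

Flipping the target at one nonzero point changes $nw/v$ examples in expectation. Each changed example moves the output by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. If $3\varepsilon nw/v\le\frac12$, then each nonzero point is misclassified with probability at least $\frac14$. But accuracy implies that the expected fraction of misclassified nonzero points is at most $\alpha/w+\beta\le1/500$. Therefore $n>v/(6w\varepsilon)$. ∎

## 6 Examples

Both examples rely on the polylogarithmic dependence on $1/\sigma$.

### Mixtures of Log-Concave Densities

For $B\ge1$, call a distribution on $\mathbb R^k$ *$B$-regular* if it has an invertible covariance matrix $\Sigma$ and a density bounded by $B/\sqrt{\det\Sigma}$. This places no restriction on its mean, scale or condition number. Every log-concave density is $B$-regular with $B=2^{8k}k^{k/2}$ (Lovász and Vempala, 2007, Theorem 5.14).

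**Corollary 13.** *Let $\mathcal H$ be any class on $\mathbb R^k$ of VC dimension $v$. Under marginals that are mixtures of $r$ distributions, each $B$-regular, the class $\mathcal H$ is properly and $(\varepsilon,\delta)$-privately learnable to error $\alpha$ from*
$$\widetilde O\left(\frac{v(k+\log B)+rk^2(k+\log B)^2}{\alpha\varepsilon}\right)$$
*realizable examples. For log-concave components this is $\widetilde O((vk+rk^4)/(\alpha\varepsilon))$. Agnostic learning takes $\widetilde O(v/\alpha^2)$ more examples.*

*Proof.* Let $\mathcal F$ consist of the averages of $r$ uniform distributions on ellipsoids. A ratio set is a linear threshold function of the indicators of $2r$ ellipsoids. Each of these indicators is a linear threshold function of $O(k^2)$ monomials. The bound of Baum and Haussler (1989) for threshold networks gives $d=O(rk^2\log(2r))$.

Put $\eta=\alpha/100$. A component with mean $x_0$ and covariance $\Sigma$ gives mass at least $1-\eta$ to the ellipsoid $(x-x_0)^{\top}\Sigma^{-1}(x-x_0)\le k/\eta$, by Markov's inequality. This ellipsoid has volume at most $(4k/\eta)^{k/2}\sqrt{\det\Sigma}$. So the mixture is $(\sigma,\eta)$-smooth with respect to a member of $\mathcal F$, where $1/\sigma=rB(4k/\eta)^{k/2}$. Pass to a countable dense subset of $\mathcal F$, and apply Theorem 7 with accuracy $\alpha/2$. ∎

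### Sparse Concepts

The class itself can serve as the model. This gives a result with no assumption on the marginal.

**Corollary 14.** *Let $\mathcal H$ be a class of VC dimension $v$ on a countable domain, in which every concept has at most $\ell$ positive points. Under every realizable distribution, $\mathcal H$ is $(\varepsilon,\delta)$-privately learnable to error $\alpha$, possibly improperly, from $\widetilde O\big(v\log^2(2\ell)/(\alpha\varepsilon)\big)$ examples.*

*Proof.* Add a point $\bot$ to the domain. For $h\in\mathcal H$, let $q_h$ be uniform on $A_h=h^{-1}(1)\cup\{\bot\}$. Every ratio set has the form $A_h$ or $A_h\setminus A_{h'}$, so this model has dimension $O(v)$.

Map each positive example to its point and each negative example to $\bot$. If $h^*$ is the target, the resulting distribution is $(1/(\ell+1),0)$-smooth with respect to $q_{h^*}$. Run Theorem 6, and let $A$ be the support of $\widehat q$. Then $|A|\le80R(\ell+1)$. With probability at least $1-\beta$, the positive examples outside $A$ have mass at most $14\alpha$.

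By Sauer's lemma, the class $\{h\cdot1_A:h\in\mathcal H\}$ has at most $(|A|+1)^v$ members. Its member $h^*\cdot1_A$ has error at most $14\alpha$. Run the exponential mechanism over this class on fresh examples, as in Theorem 7, and rescale $\alpha$ and $\beta$. ∎

Such a class can be infinite, and its Littlestone dimension can equal $\ell$ even when $v=1$, as for the root-to-leaf paths of a binary tree. So the general bound through the Littlestone dimension is nearly linear in $\ell$, whereas Corollary 14 is polylogarithmic in $\ell$.
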